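# Measuring the Spurious Gain from a Working Order for Nominal Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nominal response can be analyzed with an ordinal model by trying every order of its $J$ categories and keeping the one with the smallest AIC. We determine how much this search can appear to gain when the nominal model is correct. For main-effects continuation-ratio models with weak covariate effects, the worst-case gain is governed by a Gaussian quantization problem. With one covariate or with binary predictors, it is asymptotically the whole improvement in deviance from adding every second-order term, although AIC counts no extra parameters. For a $2^d$ factorial design, it is asymptotic to $JD(1-J^{-2/D})$, uniformly in $d$, where $D=d(d-1)/2$. It can therefore reach $2\log J!$. Placing a fixed fraction of the runs at the center reduces it to order $J$, whatever the number of factors. In the worst case, the selected model loses as much in prediction as it appears to gain in AIC.

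## 1. Introduction

The standard model for a response with unordered categories is the baseline-category logit model (Agresti, 2013). Consider distinct settings $x_1,\dots,x_m\in\mathbb R^d$ that do not lie in a hyperplane, with $m>d+1$. We observe independent counts $Y_i\sim{\rm Multinomial}(n_i;\pi_{i1},\dots,\pi_{iJ})$, where $J\ge3$ and $N=\sum_i n_i$. With main effects and nonproportional odds (*npo*), the model is

$$\pi_{ij}=\frac{p_j\exp(\beta_j^\top x_i)}{\sum_{k=1}^J p_k\exp(\beta_k^\top x_i)},\qquad p_j>0,\quad \sum_j p_j=1. \tag{1.1}$$

We call (1.1) the *nominal model*. An order $\sigma(1),\dots,\sigma(J)$ of the categories gives the continuation-ratio npo model

$$\log\frac{\pi_{i\sigma(l)}}{\pi_{i\sigma(l+1)}+\cdots+\pi_{i\sigma(J)}}=\theta_{l0}+\theta_l^\top x_i,\qquad l=1,\dots,J-1. \tag{1.2}$$

Both models have $(J-1)(d+1)$ parameters.

Wang and Yang (2025) proposed selecting a *working order* by AIC, even when no true order exists; see also Wang, Tong and Yang (2025). In related work, Peyhardi, Trottier and Guédon (2015) compared likelihoods across permutations, Zhang and Zhou (2018) placed a prior on the order in (1.2), and Ni (2022) optimized over orders for causal discovery.

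The evidence for a working order is its *gain*

$$\Delta_N={\rm AIC}(\text{nominal})-\min_\sigma{\rm AIC}(\sigma).$$

In simulations from (1.1) with four or five categories, Wang and Yang found that such gains were usually small. They accordingly took a large gain as support for the selected order. Yet in one of their experiments, the true model did not win in any of 100 replications.

This raises the question of how large the gain can be when there is no order to find. The general theory of spurious fit (Fan, Shao and Zhou, 2018; Zhang, 2017) gives upper bounds. In particular, Zhang bounds the best fit among $M$ candidates in a given dimension, and shows that independent random candidates attain the bound. The models (1.2) are far from independent, since their $J!$ departures from (1.1) are all determined by just $J$ probabilities and $J$ slope vectors. To our knowledge, the size of their spurious gain has not been determined.

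Our answer has three parts. First, under weak effects, $\Delta_N$ converges to a maximum of Gaussian variables (Section 2). Second, we find the largest possible mean $\Gamma_J$ of this limit, for equiprobable categories, as $J\to\infty$ (Section 3 and Table 1). For two-level factorial designs, the orders overfit as much as any $J!$ candidates in the same space could. Third, center points or a third level remove the dependence on $d$, up to a constant factor.

**Table 1.** Worst-case mean gain. Here $D$ is the number of estimable second-order terms beyond the main effects.

| Design | $\Gamma_J$ as $J\to\infty$ | Result |
|---|---|---|
| Any fixed design | $\sim\kappa J$, with $1\le\kappa\le D$ | Theorem 3.1 |
| One covariate | $\sim J$ | Corollary 1 |
| Fixed design, binary predictors | $\sim JD$ | Corollary 1 |
| $2^d$ factorial, uniformly in $d$ | $\sim JD(1-J^{-2/D})$ | Theorem 3.2 |
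| $2^d$ with center points, or $3^d$, uniformly in $d$ | of order $J$ | Corollary 2 |

Section 4 returns to the two data sets of Wang and Yang. All proofs are in the Supplementary Material.

## 2. Limiting Distribution of the Gain

### 2.1 General designs

Models (1.1) and (1.2) agree to first order in the slopes. All orders therefore compete when the squared slopes are comparable to the sampling error. We assume that (1.1) holds with fixed $p$, and that

$$n_i/N\to w_i>0,\qquad N^{1/4}\beta_j\to b_j\in\mathbb R^d. \tag{2.1}$$

Give functions on the design the inner product $\langle f,g\rangle=\sum_iw_if(x_i)g(x_i)$. Let $\Pi$ be the projection onto the orthogonal complement of the affine functions. For a symmetric $d\times d$ matrix $A$, put

$$q(A)=\tfrac12\Pi(x^\top Ax).$$

Let $\mathcal Q$ be the range of $q$, and let $D=\dim\mathcal Q$. We have $D\ge1$. Otherwise the affine functions would form an algebra separating the design points, which forces $m=d+1$.

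For a nonempty set $T$ of categories, define

$$p_T=\sum_{j\in T}p_j,\qquad \bar b_T=\frac1{p_T}\sum_{j\in T}p_jb_j,\qquad W_T=\sum_{j\in T}p_j(b_j-\bar b_T)(b_j-\bar b_T)^\top .$$

Given $\sigma$, let $T_l=\{\sigma(l),\dots,\sigma(J)\}$. The updating formula for sums of squares gives

$$V_l:=W_{T_l}-W_{T_{l+1}}=\frac{p_{\sigma(l)}p_{T_{l+1}}}{p_{T_l}}(b_{\sigma(l)}-\bar b_{T_{l+1}})(b_{\sigma(l)}-\bar b_{T_{l+1}})^\top\succeq0 \tag{2.2}$$

for $l<J$, and we set $V_J=0$. Define $v_\sigma=(v_{\sigma,1},\dots,v_{\sigma,J})\in\mathcal Q^J$ by

$$v_{\sigma,\sigma(l)}=\sqrt{p_{\sigma(l)}}\;q(W_{T_1}-A_l),\qquad A_l=\sum_{k\le l}V_k/p_{T_k}. \tag{2.3}$$

Since $\sum_lp_{\sigma(l)}A_l=W_{T_1}$, this vector lies in

$$\mathcal V=\Big\{v\in\mathcal Q^J:\sum_j\sqrt{p_j}\,v_j=0\Big\},\qquad \nu:=\dim\mathcal V=(J-1)D.$$

Let $Z=(Z_1,\dots,Z_J)$ consist of independent standard Gaussian vectors in $\mathcal Q$. Define

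$$G=\max_\sigma\{2\langle Z,v_\sigma\rangle-\|v_\sigma\|^2\}, \tag{2.4}$$

and let $\hat v$ be the maximizing vector.

To measure prediction, let $\hat\pi$ be the nominal fit and $\tilde\pi$ the fit with the selected order. The expected excess deviance of $\tilde\pi$ on a new copy of the experiment is $L_N=2\sum_{i,j}n_i\pi_{ij}\log(\hat\pi_{ij}/\tilde\pi_{ij})$.

**Theorem 2.1.** *Under (2.1), $(\Delta_N,L_N)$ converges in distribution to $(G,\|\hat v\|^2)$. There are at most $M=J!/2$ distinct vectors $v_\sigma$. If the search also includes all cumulative and adjacent-categories npo logit models, the same conclusion holds for a larger family of at most $M=J!+1$ vectors in $\mathcal V$.*

Unless we mention this *enlarged search*, only (1.2) is searched. Our main object is

$$\Gamma(p)=\sup_{b_1,\dots,b_J}EG,\qquad \Gamma_J=\Gamma(1/J,\dots,1/J).$$

The following bounds use only the number of candidates and their dimension.

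**Lemma 1.** *For either search and all $t>0$,*

$$EG\le\nu(1-M^{-2/\nu})\le(J-1)D(1-J^{-2/D}),$$

$$\Pr(G>t)\le\min\{\Pr(\chi^2_\nu>t),\ M\Phi(-\sqrt t)\},$$

*where $\Phi$ is the standard normal distribution function.*

These bounds are classical. The first is the converse part of Shannon's (1959) rate-distortion theorem, and is closely related to the bound of Zhang (2017). The factor $\Phi(-\sqrt t)$ is Royall's (2000) bound on misleading evidence. Section 3 determines when the first bound is attained by orders.

**Lemma 2.** *If the slopes satisfy $EG\ge(1-\varepsilon^2)\Gamma(p)$, with $0<\varepsilon<1$, then*

$$(1-\varepsilon)^2\,\Gamma(p)\le E\|\hat v\|^2\le(1+\varepsilon)^2\,\Gamma(p).$$

Thus, at nearly least favorable slopes, the selected model looks better by about $\Gamma(p)$ and predicts worse by about $\Gamma(p)$. The penalty missing from AIC is about $2\Gamma(p)$. In the covariance sense of Efron (2004) and Tibshirani (2015), the order then uses about $\Gamma(p)$ degrees of freedom.

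### 2.2 Very weak effects of one covariate

When $b=0$, Theorem 2.1 gives $\Delta_N\to0$ in probability, but does not say which model is selected.

**Theorem 2.2.** *Let $d=1$, and suppose (2.1) holds with $b=0$. Then $\Pr(\Delta_N>0)\to1$.*

The true nominal model is therefore almost never selected. For example, take $J=3$, equal probabilities and distinct fitted slopes. The three ordinal models then bend away from the nominal model in three coplanar directions, at angles of $120^\circ$. Every nonzero residual in that plane favors one of them. For general $J$, a winning order is obtained by sorting the categories by the curvature of their residuals.

## 3. Worst-Case Gain with Many Categories

In this section, $J\to\infty$ in the limit (2.4), so the sample size tends to infinity first.

### 3.1 Fixed designs

Let $\mathcal K=\{q(A):A\succeq0\}$, a convex cone in $\mathcal Q$. A *chain* is a finite sequence $c_0,\dots,c_K$ in $\mathcal Q$ with $c_{k-1}-c_k\in\mathcal K$ for all $k$. It is *elementary* if each step has the form $c_{k-1}-c_k=q(a_ka_k^\top)$, with $a_k\in\mathbb R^d$. For a finite set $\mathcal C\subset\mathcal Q$, put

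$$\psi(\mathcal C)=E\max_{c\in\mathcal C}\{2\langle Z_1,c\rangle-\|c\|^2\}=D-E\,{\rm dist}(Z_1,\mathcal C)^2 .$$

For equiprobable categories, (2.2) and (2.3) show that the coordinates of each $v_\sigma$ form a chain. The next lemma is a converse: a single choice of slopes lets almost every category select its own best point of a prescribed chain.

**Lemma 3.** *For each $J$, consider any design and an elementary chain $\mathcal C=(c_0,\dots,c_K)$. Suppose that $K\le J^{1-\eta}$ for a fixed $\eta>0$, and that $\max_k\|c_k\|^2=O(\log J)$. Then*

$$\Gamma_J/J\ge\psi(\mathcal C)-o(1).$$

The construction uses $K$ pairs of categories with opposite slopes, and gives all other categories slope zero. Each pair produces one step of the chain. The other categories can be moved among the gaps between pairs without changing those steps.

**Theorem 3.1.** *For every fixed design,*

$$\lim_{J\to\infty}\Gamma_J/J=\kappa:=\sup\{\psi(\mathcal C):\mathcal C\text{ is a chain}\}.$$

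*Moreover, $1\le\kappa\le D$. Equality $\kappa=D$ holds if and only if the closure of $\mathcal K$ is a half-space or all of $\mathcal Q$.*

**Corollary 1.** *Suppose that $d=1$, or that the design points lie on an ellipsoid, as they do when all predictors are binary. Then $\Gamma_J\sim JD$. For equiprobable categories, there are slopes for which $G/\nu\to1$ in probability and $E\|\hat v\|^2/\nu\to1$.*

Adding all second-order terms to (1.1) would improve the deviance by an asymptotically $\chi^2_\nu$ amount, at an AIC penalty of $2\nu$. By Corollary 1, a working order can obtain almost all of that improvement without a penalty. No threshold independent of $J$ can control the spurious gain. For these designs, the $\chi^2_\nu$ critical value from Lemma 1 cannot be reduced by any constant factor.

### 3.2 Two-level factorial designs

When $d$ grows with $J$, there may be too few orders to imitate every interaction. The next theorem covers all growth rates.

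**Theorem 3.2.** *Let the design be $\{-1,1\}^d$ with equal weights, so that $D=d(d-1)/2$. Then*

$$\lim_{J\to\infty}\ \sup_{d\ge2}\left|\frac{\Gamma_J}{JD(1-J^{-2/D})}-1\right|=0 .$$

*The same holds with $\sup_p\Gamma(p)$ in place of $\Gamma_J$, and for the enlarged search.*

The worst-case gain is thus asymptotic to $JD$ when $d^2=o(\log J)$, and to $2\log J!$ when $\log J=o(d^2)$. In the second regime, the orders behave to first order like $J!$ independent attempts to fit the noise.

### 3.3 Center points and three-level designs

By (2.3), moving down the order can only subtract convex quadratics. On a two-level design this is no restriction, because $x_r^2=1$ lets any interaction be written as a convex quadratic plus a constant. A design that detects convexity behaves differently.

We say that a design satisfies *condition $(C_\chi)$* if there is a positive semidefinite symmetric bilinear form $[\cdot,\cdot]$ on the symmetric matrices such that

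$$[A,A]\le\|q(A)\|^2\quad\text{for all }A,\qquad \max\{0,\langle q(A),q(B)\rangle\}\le\chi[A,B]\quad\text{for all }A,B\succeq0. \tag{3.1}$$

**Theorem 3.3.** *There is an absolute constant $C$ such that, under $(C_\chi)$, for all $d$, $J$ and $p$,*

$$\Gamma(p)\le C\chi J\log(3+\log\rho),\qquad \rho=\max_jp_j/\min_jp_j .$$

**Corollary 2.** *Condition $(C_\chi)$ holds in the following cases.*

*(i) The design puts weight $w_0>0$ at its centroid, and every nonconstant linear function of the covariates has kurtosis at most $k_4$. Here $\chi=k_4/w_0$. For a $2^d$ factorial with a fraction $w_0$ of center points, one may take $\chi=3/\{w_0(1-w_0)\}$.*

*(ii) The design is $\{-1,0,1\}^d$ with equal weights. Here $\chi=4$.*

*In both cases, $(1-o(1))J\le\Gamma_J\le2C\chi J$, uniformly in $d$.*

Center points increase $D$, so they weaken the bound in Lemma 1. Nevertheless, with many factors, they reduce the actual worst-case gain from order $J\log J$ to order $J$.

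### 3.4 Prescribed slope patterns

The slopes in Lemma 3 are specially constructed. With one covariate, most of the worst-case gain also occurs for ordinary slope patterns, at a suitable scale.

**Theorem 3.4.** *Let $d=1$ and $p_j=1/J$. For each $J$, let $b_1,\dots,b_J$ be numbers, not all equal, with empirical kurtosis $o(J/\log J)$. After multiplying them by a suitable common factor,*

$$\liminf_{J\to\infty}\frac{EG}{J}\ge c_*^2\approx0.816,\qquad c_*=\int_{-\infty}^\infty\frac{\phi(z)^2}{\Phi(z)}\,dz,$$

*where $\phi=\Phi'$.*

This applies, for example, to equally spaced slopes.

## 4. The Trauma and Police Data Revisited

The trauma simulation in Section 4.5 of Wang and Yang (2025) has $J=5$ and one covariate, so $\nu=4$. Lemma 1 gives $\Pr(G>10)\le\Pr(\chi_4^2>10)\approx0.04$. The conventional AIC threshold of 10 (Burnham and Anderson, 2004) is therefore adequate for an npo search in that setting. Corollary 1 shows that this depends on having few categories.

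At their smallest sample size, the true model won in none of 100 replications. This is consistent with Theorem 2.2. Their search included further models, which can only make a win less likely.

The Police data have $J=4$ and five indicator predictors. Two of the indicators are mutually exclusive, so $D=9$ and $\nu=27$. The reported gain is $197.81-192.01=5.80$. Lemma 1 gives 5% thresholds of about $7.0$ for the continuation-ratio search and $8.3$ for the enlarged search, and the reported gain is below both. This does not show that the order is spurious: the thresholds are conservative, and several effects in these data are not weak.

## 5. Discussion

A working order adds no regression coefficients, but it can use many degrees of freedom. The number depends on the design as well as on $J$. Under weak effects, Lemma 1 provides valid thresholds for the gain, and Section 3 shows that any such threshold must grow at least linearly in $J$.

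Our results concern main-effects npo models in the limit (2.1). They do not quantify how large $N$ must be for a given $J$ and $d$. We also do not know whether the factor $\log(3+\log\rho)$ in Theorem 3.3 is needed, or whether that theorem extends to cumulative models.

## Supplementary Material

We first record some identities. For a nonempty set $T$, define $f_T\in\mathbb R^J$ by $f_T(j)=\sqrt{p_j}\,(1_{\{j\in T\}}/p_T-1)$. Put $s_l=1/p_{T_l}-1$, so that $0=s_1<\cdots<s_J$. Direct calculation gives

$$v_{\sigma,j}=-\sum_{l}f_{T_l}(j)\,q(V_l),\qquad f_{T_k}^\top f_{T_l}=\min(s_k,s_l). \tag{S.1}$$

For standard normal variables $\xi_1,\dots,\xi_n$ with any dependence, Jensen's inequality and $Ee^{\xi_k^2/4}=\sqrt2$ give

$$E\max_k\xi_k^2\le4\log(2n). \tag{S.2}$$

**Proof of Theorem 2.1.** We use the standard method of local parameter sets (van der Vaart, 1998, Chapter 16). Let $\mathcal F$ be the space of $J$-tuples $h$ of functions on the design with $\sum_j\sqrt{p_j}h_j=0$. Write an array of probabilities as

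$$\mu_{ij}=\pi_{ij}+N^{-1/2}\sqrt{p_j}\,h_j(x_i),\qquad h\in\mathcal F.$$

Let $X_N$ be the coordinate of the observed proportions. By the multinomial central limit theorem, $X_N$ converges in distribution to a standard Gaussian vector $X$ in $\mathcal F$. By Skorokhod's representation, we may assume almost sure convergence and argue pointwise. Let $\ell$ be the log-likelihood. Uniformly for bounded $h$, Taylor expansion gives

$$2\{\ell(\mu)-\ell(\pi)\}\to2\langle X,h\rangle-\|h\|^2,\qquad 2\sum_in_i{\rm KL}(\pi_i\,\|\,\mu_i)\to\|h\|^2. \tag{S.3}$$

Each model in the search has the form $\{\mu:\Pi g(\mu)=0\}$. Here $g$ is its vector of logits, applied at each design point. It is a diffeomorphism from the open simplex onto an open subset of $\mathbb R^{J-1}$. Let $\dot g$ be its derivative at $p$ in the above scaled coordinates. This invertible map is the same at all design points, so it commutes with $\Pi$.

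Expand $g(\pi_i)$ in the slopes. The terms of order zero and one are affine in $x_i$. The next term is quadratic in $x_i$, and the remainder is $O(N^{-3/4})$. Hence $\sqrt N\,\Pi g(\pi)\to c_g$ for some $c_g\in\mathcal Q^{J-1}$. Put $v_g=-\dot g^{-1}c_g\in\mathcal V$. Uniformly for bounded $h$,

$$\sqrt N\,\Pi g(\mu)\to\dot g(\Pi h-v_g).$$

Thus every limit of coordinates of model points satisfies $\Pi h=v_g$. Conversely, each such $h$ is the limit of the coordinates of the model points defined by

$$g(\mu)=(I-\Pi)\{g(\pi)+N^{-1/2}\dot gh\}.$$

In particular, the model contains points of bounded deviance $2\sum_in_i{\rm KL}(Y_i/n_i\,\|\,\mu_i)$. By Pinsker's inequality, all points with at least their likelihood have bounded coordinates. An MLE therefore exists for large $N$. By (S.3), its coordinate converges to $(I-\Pi)X+v_g$, the unique maximizer of the limit on $\{\Pi h=v_g\}$. At this point, the two limits in (S.3) are

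$$\|(I-\Pi)X\|^2+2\langle X,v_g\rangle-\|v_g\|^2\qquad\text{and}\qquad\|(I-\Pi)X\|^2+\|v_g\|^2 .$$

For the nominal model, $v_g=0$. The projections of $X$ and $Z$ onto $\mathcal V$ have the same law, and distinct vectors $v_g$ tie with probability zero. Subtracting the nominal values proves the joint convergence.

It remains to identify $v_g$ for (1.2). Its $l$th logit at $\pi_i$ is an affine function minus $\log\sum_{j\in T_{l+1}}p_je^{\beta_j^\top x_i}$. Hence

$$(c_g)_l=-q(W_{T_{l+1}})/p_{T_{l+1}}.$$

If $h_j=\sqrt{p_j}u_j$, then $(\dot gh)_l=u_{\sigma(l)}-\bar u_{T_{l+1}}$, where the bar denotes the $p$-weighted mean. Also,

$$\frac1{p_{T_{l+1}}}\sum_{k>l}p_{\sigma(k)}A_k=A_l+\frac{W_{T_{l+1}}}{p_{T_{l+1}}}.$$

Therefore $\dot gv_\sigma=-c_g$, so $v_g=v_\sigma$.

Finally, $v_g$ depends only on the model as a set of distributions. Swapping the last two categories preserves a continuation-ratio npo model, and reversing the order preserves a cumulative model (Wang and Yang, 2025, Theorems 2.7 and 2.3 and their proofs). Every adjacent-categories npo model is a linear reparameterization of (1.1). These facts give the stated values of $M$. ∎

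**Proof of Lemma 1.** Let $Z'$ be the projection of $Z$ onto $\mathcal V$. Then

$$G=\|Z'\|^2-\|Z'-\hat v\|^2\le\|Z'\|^2\sim\chi^2_\nu.$$

Write $I$ for mutual information and ${\rm h}$ for differential entropy. The Gaussian law maximizes entropy for a given second moment, so

$$\log M\ge I(Z';\hat v)\ge{\rm h}(Z')-{\rm h}(Z'-\hat v)\ge\frac\nu2\log\frac{\nu}{E\|Z'-\hat v\|^2}.$$

Together with $M\le J!+1\le J^{J-1}$, this bounds the mean. For $v\ne0$, the event $2\langle Z,v\rangle-\|v\|^2>t$ implies $\langle Z,v\rangle/\|v\|>\sqrt t$. A union bound completes the proof. ∎

**Proof of Lemma 2.** Write $a=E\langle Z,\hat v\rangle$, $L=E\|\hat v\|^2$ and $\Gamma=\Gamma(p)$. Multiplying the slopes by $\sqrt\lambda$ multiplies each $v_\sigma$ by $\lambda$. Hence $2\lambda a-\lambda^2L\le\Gamma$ for all $\lambda>0$, which gives $a\le\sqrt{\Gamma L}$. Therefore

$$(1-\varepsilon^2)\Gamma\le EG=2a-L\le\Gamma-(\sqrt L-\sqrt\Gamma)^2 .\qquad∎$$

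**Proof of Theorem 2.2.** Let $(\hat p,\hat\beta)$ be the nominal MLE, with $\hat\beta_J=0$. Hats on $W_T$, $V_l$ and $v_\sigma$ indicate that they are computed from $(\hat p,\hat\beta)$ in place of $(p,b)$.

By the proof of Theorem 2.1, $\hat p\to p$ in probability and $\hat\beta=o_P(N^{-1/4})$. Each centered and scaled difference of fitted slopes has a nondegenerate normal limit. The fitted slopes are therefore distinct with probability tending to one. Also, the residual array

$$R_j(x_i)=\frac{Y_{ij}-n_i\hat\pi_{ij}}{w_i\sqrt{N\hat p_j}}$$

converges in distribution to $\Pi X$.

Put $z_j=\langle R_j,q(1)\rangle/\sqrt{\hat p_j}$. Then $\sum_j\hat p_jz_j=0$, and $\max_jz_j$ has an almost surely positive limit in distribution. Choose $\sigma$ to list the $z_j$ in decreasing order. Let $\delta$ be the range of the fitted slopes over $T_2$. Then $\delta=o_P(N^{-1/4})$, and $\delta>0$ with probability tending to one.

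The $\hat p$-weighted means satisfy $\bar z_{T_l}\le\bar z_{T_2}\le0=\bar z_{T_1}$ for $l\ge2$. By (S.1),

$$\langle R,\hat v_\sigma\rangle=-\sum_{l\ge2}\bar z_{T_l}\hat V_l\ge-\bar z_{T_2}\hat W_{T_2}\ge\tfrac12(\min_j\hat p_j)^2\,\delta^2\max_jz_j. \tag{S.4}$$

Let $g$ be the continuation-ratio logits for $\sigma$, and define a point $\mu$ of that model by $g(\mu)=(I-\Pi)g(\hat\pi)$. Each $T_{l+1}$ is contained in $T_2$. Expanding about the mean slope in $T_{l+1}$ therefore gives

$$\Pi g_l(\hat\pi)=-q(\hat W_{T_{l+1}})/\hat p_{T_{l+1}}+O_P(\delta^3).$$

The derivative calculation in the proof of Theorem 2.1 now yields

$$\sqrt{\hat p_j}\log(\mu_{ij}/\hat\pi_{ij})=\hat v_{\sigma,j}(x_i)+o_P(\delta^2),$$

with $\hat v_\sigma=O_P(\delta^2)$. Consequently,

$$\begin{aligned}\ell(\mu)-\ell(\hat\pi)&=\sum_{i,j}(Y_{ij}-n_i\hat\pi_{ij})\log\frac{\mu_{ij}}{\hat\pi_{ij}}-\sum_in_i{\rm KL}(\hat\pi_i\,\|\,\mu_i)\\&=\sqrt N\langle R,\hat v_\sigma\rangle+o_P(\sqrt N\delta^2)+O_P(N\delta^4).\end{aligned}$$

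Since $N\delta^4=o_P(\sqrt N\delta^2)$, (S.4) shows that this is positive with probability tending to one. ∎

**Proof of Lemma 3.** Write $c_{k-1}-c_k=q(a_ka_k^\top)$, $H=\max_k\|c_k\|$ and $u(z,c)=2\langle z,c\rangle-\|c\|^2$. The *preferred index* of $z$ is the smallest $k$ maximizing $u(z,c_k)$. Let $\alpha_k$ be the probability that $Z_1$ prefers $k$. Put $n=J-2K$, and choose nonnegative integers $r_0,\dots,r_K$ with sum $n$ and $|r_k-n\alpha_k|\le1$.

*Step 1: the slopes.* Divide the $J$ positions into consecutive groups:

$$r_0\text{ free positions},\ \text{pair }1,\ r_1\text{ free positions},\ \dots,\ \text{pair }K,\ r_K\text{ free positions}.$$

Assign two fixed categories to pair $k$, with slopes $t_ka_k$ and $-t_ka_k$. Give the other $n$ categories slope zero. We consider only orders that keep the pairs in their positions.

At a free position, the current slope is zero and the later slopes sum to zero. Thus $V_l=0$ by (2.2). At each position of pair $k$, $V_l$ is a nonnegative multiple of $t_k^2a_ka_k^\top$. The multiplier depends only on the position, and is positive at the first position of the pair. We can therefore choose $t_k$ so that $J^{-1/2}A_l$ increases by exactly $a_ka_k^\top$ across pair $k$.

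The points $\gamma_l=c_0-J^{-1/2}q(A_l)$ are now the same for all the orders considered. They equal $c_k$ on the $k$th free group, and lie on the segment from $c_{k-1}$ to $c_k$ at pair $k$. Since the coordinates of $v_\sigma$ sum to zero, $v_{\sigma,\sigma(l)}=\gamma_l-\bar\gamma$, where $\bar\gamma=J^{-1}\sum_l\gamma_l$. Hence

$$2\langle Z,v_\sigma\rangle-\|v_\sigma\|^2=\sum_lu(Z_{\sigma(l)},\gamma_l)-2\Big\langle\sum_jZ_j,\bar\gamma\Big\rangle+J\|\bar\gamma\|^2. \tag{S.5}$$

The last two terms together have nonnegative mean. The paired categories contribute at least $-2KH^2=o(J)$ to the mean of the first term.

*Step 2: the order.* Place as many free categories as possible in their preferred groups, and fill the remaining positions arbitrarily. If $N_k$ free categories prefer $k$, then $U=\frac12\sum_k|N_k-r_k|$ categories are displaced. Since $N_k\sim{\rm Binomial}(n,\alpha_k)$,

$$EU\le\tfrac12\{\sqrt{n(K+1)}+K+1\}\le\sqrt{J(K+1)}.$$

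A displaced category $j$ loses at most $\Lambda_j=4\max_k|\langle Z_j,c_k\rangle|+H^2$. By (S.2), $(E\Lambda_j^2)^{1/2}=O(\log J)$. By the Cauchy–Schwarz inequality, the expected total loss is at most

$$(EU)^{1/2}(nE\Lambda_1^2)^{1/2}=O(J^{1-\eta/4}\log J)=o(J).$$

Thus (S.5) gives $EG\ge(J-2K)\psi(\mathcal C)-o(J)$. Finally, (S.2) gives $|\psi(\mathcal C)|=O(\log J)$, so $K\psi(\mathcal C)=o(J)$. ∎

**Proof of Theorem 3.1.** By spectral decomposition, any chain can be refined to an elementary chain. Adding points cannot decrease $\psi$. Lemma 3 therefore gives $\liminf\Gamma_J/J\ge\kappa$.

For the upper bound, the coordinates of each $v_\sigma$ form a chain. Hence, for all slopes,

$$G\le\sum_j\|Z_j\|^2-\inf_{\mathcal C}\sum_j{\rm dist}(Z_j,\mathcal C)^2,$$

where the infimum is over chains. Let $\omega_J$ be the quadratic Wasserstein distance between the empirical law of $Z_1,\dots,Z_J$ and the standard Gaussian law. Weak convergence together with convergence of second moments implies convergence in this distance (Villani, 2009, Theorem 6.9). Thus $\omega_J\to0$ almost surely. Distance to a set is 1-Lipschitz, so simultaneously for all chains,

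$$\Big\{J^{-1}\sum_j{\rm dist}(Z_j,\mathcal C)^2\Big\}^{1/2}\ge\sqrt{D-\kappa}-\omega_J .$$

Fatou's lemma gives $\limsup\Gamma_J/J\le\kappa$.

Clearly $\kappa\le D$. Some $q(aa^\top)$ is nonzero, and every finite subset of the line it spans can be ordered into an elementary chain. Taking long, fine grids on this line gives $\kappa\ge1$.

Suppose that $\overline{\mathcal K}\supseteq\{\lambda\ge0\}$ for a nonzero linear functional $\lambda$. A convex set contains the interior of its closure, so $\{\lambda>0\}\subseteq\mathcal K$. Any finite set on which $\lambda$ is injective can then be ordered into a chain. Such sets approximate $Z_1$ arbitrarily well in mean square, so $\kappa=D$.

Conversely, the difference of two points of a chain lies in $\mathcal K\cup-\mathcal K$. Hence

$${\rm dist}(Z_1-Z_2,\mathcal K\cup-\mathcal K)\le{\rm dist}(Z_1,\mathcal C)+{\rm dist}(Z_2,\mathcal C).$$

If $\kappa=D$, the left side vanishes almost surely, so $\overline{\mathcal K}\cup-\overline{\mathcal K}=\mathcal Q$. If $\overline{\mathcal K}\ne\mathcal Q$, it lies in a half-space $\{\lambda\ge0\}$. The set $\{\lambda>0\}$ then misses $-\overline{\mathcal K}$, so it lies in $\overline{\mathcal K}$. Thus $\overline{\mathcal K}=\{\lambda\ge0\}$. ∎

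**Proof of Corollary 1.** If $d=1$, then $\kappa=D=1$. If the design lies on an ellipsoid, then $q(B)=0$ for some positive definite $B$. For every symmetric $A$, we have $q(A)=q(A+tB)\in\mathcal K$ when $t$ is large. Thus $\mathcal K=\mathcal Q$ and $\kappa=D$.

Choose slopes with $EG/\Gamma_J\to1$. The nonnegative variable $\|Z'\|^2-G$ from the proof of Lemma 1 then has mean $o(\nu)$. Since $\|Z'\|^2/\nu\to1$ in probability, the same holds for $G/\nu$. The last assertion follows from Lemma 2. ∎

**Proof of Theorem 3.2.** Lemma 1 gives the upper bound for every $p$ and for both searches. It suffices to prove the lower bound for $\Gamma_J$ along an arbitrary sequence $d=d_J$.

The products $x_rx_s$, $r<s$, form an orthonormal basis of $\mathcal Q$, which we use to identify $\mathcal Q$ with $\mathbb R^D$. If $a=e_r+te_s$, where $e_r,e_s$ are coordinate vectors, then $q(aa^\top)=t\,x_rx_s$. Thus changing one coordinate, in either direction, is an elementary step.

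Let $\mathcal C_0$ be a finite set supported on $D'$ coordinates. By changing one coordinate at a time, an elementary chain can visit all of $\mathcal C_0$ in at most $D'|\mathcal C_0|$ steps. Its points have squared norms at most $2\max_{c\in\mathcal C_0}\|c\|^2$. Lemma 3 therefore gives $\Gamma_J/J\ge\psi(\mathcal C_0)-o(1)$, provided that

$$D'=O(\log J),\qquad\max_{c\in\mathcal C_0}\|c\|^2=O(\log J),\qquad|\mathcal C_0|\le J^{1-\eta}\ \text{ for a fixed }\eta>0. \tag{S.6}$$

We use the Gaussian rate-distortion theorem (Shannon, 1959; Cover and Thomas, 2006, Chapter 10) in the following form. For $R>0$ and $0<\varepsilon<1$, there are $n_0$ and a set $\mathcal C_*\subset\mathbb R^{n_0}$ such that

$$|\mathcal C_*|\le e^{n_0R},\qquad\psi(\mathcal C_*)\ge(1-\varepsilon)n_0(1-e^{-2R}).$$

Note that $\psi$ is additive over Cartesian products, and is unchanged by appending zero coordinates. Fix $\varepsilon$. Passing to a subsequence, assume that $D^{-1}\log J\to R_0\in[0,\infty]$.

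*Case one: $R_0=\infty$.* Take a finite $\mathcal C_*\subset\mathbb R$ with $\psi(\mathcal C_*)\ge1-\varepsilon$, and let $\mathcal C_0=\mathcal C_*^D$. Then $|\mathcal C_0|=J^{o(1)}$ and $\psi(\mathcal C_0)\ge(1-\varepsilon)D$.

*Case two: $0<R_0<\infty$.* Take $R=(1-\varepsilon)R_0$, and let $\mathcal C_0$ be the product of $\lfloor D/n_0\rfloor$ copies of $\mathcal C_*$. Then $|\mathcal C_0|\le J^{1-\varepsilon+o(1)}$. By concavity of $1-e^{-2R}$,

$$\psi(\mathcal C_0)\ge\{(1-\varepsilon)^2-o(1)\}\,D(1-J^{-2/D}).$$

*Case three: $R_0=0$.* Take $R=\varepsilon$, and use $\lfloor(1-\varepsilon)\log J/(n_0\varepsilon)\rfloor$ copies. These fit in $\mathbb R^D$ for large $J$, and $|\mathcal C_0|\le J^{1-\varepsilon}$. Since $1-e^{-2\varepsilon}\ge2\varepsilon(1-\varepsilon)$,

$$\psi(\mathcal C_0)\ge\{(1-\varepsilon)^3-o(1)\}\,2\log J.$$

In each case, $\mathcal C_0$ is a product of $O(\log J)$ copies of a fixed set, so (S.6) holds. Because $8/9\le D(1-J^{-2/D})\le\min(D,2\log J)$, we obtain

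$$\liminf\frac{\Gamma_J}{JD(1-J^{-2/D})}\ge(1-\varepsilon)^3 .$$

Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Theorem 3.3.** We use chaining (Dudley, 1967), with approximations obtained by merging neighboring positions.

*Step 1: approximation.* Fix $\sigma$. For an integer $h\ge0$, give each position $l\ge2$ the label $\lfloor2^h\log s_l\rfloor$. Let $l_h$ be the first position, at least 2, with the same label as $l$. Set $l_h=1$ when $l=1$ or $h=-1$. Then

$$l_{h-1}\le l_h\le l,\qquad s_{l_h}-s_{l_{h-1}}\le2^{1-h}s_l\qquad(h\ge0).$$

Define $v^h_{\sigma,j}=-\sum_lf_{T_{l_h}}(j)q(V_l)$. Then $v_\sigma^{-1}=0$, and $v_\sigma^h=v_\sigma$ for large $h$.

By (S.1), the inner product of $f_{T_{k_h}}-f_{T_{k_{h-1}}}$ and $f_{T_{l_h}}-f_{T_{l_{h-1}}}$ is the length of

$$[s_{k_{h-1}},s_{k_h}]\cap[s_{l_{h-1}},s_{l_h}].$$

It therefore lies between $0$ and $2^{1-h}\min(s_k,s_l)$. Since $V_l\succeq0$, condition (3.1) gives

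$$\|v_\sigma^h-v_\sigma^{h-1}\|^2\le2^{1-h}\chi\sum_{k,l}\min(s_k,s_l)[V_k,V_l]\le2^{1-h}\chi\|v_\sigma\|^2. \tag{S.7}$$

For the last inequality, put $B_j=\sum_lf_{T_l}(j)V_l$. The double sum equals $\sum_j[B_j,B_j]$, which is at most $\sum_j\|q(B_j)\|^2=\|v_\sigma\|^2$.

*Step 2: counting.* The *level-$h$ record* of $\sigma$ consists of $\sigma(1)$ and the label of the position of every other category. It determines the sets $T_{l_h}$. The sum of $V_l$ over positions with a common label telescopes to a difference of the matrices $W_T$ for two such sets, with $W_\varnothing=0$ at the end. The record therefore determines $v_\sigma^h$. It also determines the records at lower levels, and hence $v_\sigma^{h-1}$.

For $l\ge2$, $s_l$ is within a factor $\rho$ of $(l-1)/(J-l+1)$. Also,

$$\sum_{k=1}^{J-1}\Big|\log\frac k{J-k}\Big|\le2\sum_{k=1}^{J-1}\log\frac Jk\le2J.$$

The absolute values of the labels thus sum to at most $Jt_h$, where $t_h=2^h(3+\log\rho)$. The number $M_h$ of records satisfies

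$$M_h\le Je^J\Big(\sum_{k\in\mathbb Z}e^{-|k|/t_h}\Big)^{J-1}\le Je^J(1+2t_h)^J .$$

Hence $\log(2M_h)\le C_1J\{h+\log(3+\log\rho)\}$ for an absolute constant $C_1$.

*Step 3: summation.* Let $\xi_h$ be the maximum of $|\langle Z,y\rangle|/\|y\|$ over the nonzero increments $y=v_\sigma^h-v_\sigma^{h-1}$, or zero if there are none. By (S.2), $E\xi_h^2\le4\log(2M_h)$. By (S.7), every order satisfies

$$\langle Z,v_\sigma\rangle\le S\|v_\sigma\|,\qquad S=\sqrt\chi\sum_{h\ge0}2^{(1-h)/2}\xi_h.$$

Thus $G\le S^2$. Minkowski's inequality gives $ES^2\le C\chi J\log(3+\log\rho)$, for all slopes. ∎

**Proof of Corollary 2.** (i) The map $q$ is unchanged by translating the design, so place the centroid at the origin. Put $\tau(A)=\sum_iw_ix_i^\top Ax_i$. The function $r=1_{\{x=0\}}/w_0-1$ is orthogonal to all affine functions. It satisfies $\|r\|^2\le1/w_0$ and $\langle r,q(A)\rangle=-\tau(A)/2$. By the Cauchy–Schwarz inequality, the form

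$$[A,B]=w_0\tau(A)\tau(B)/4$$

satisfies the first part of (3.1).

If $A=\sum_ka_ka_k^\top\succeq0$, then

$$\|q(A)\|\le\tfrac12\sum_k\|(a_k^\top x)^2\|\le\tfrac12\sqrt{k_4}\,\tau(A).$$

This gives the second part, with $\chi=k_4/w_0$. A linear combination of independent signs has kurtosis at most 3. With center points, we may therefore take $k_4=3/(1-w_0)$.

(ii) Direct calculation gives

$$\langle q(A),q(B)\rangle=\frac1{18}\sum_rA_{rr}B_{rr}+\frac29\sum_{r\ne s}A_{rs}B_{rs}.$$

Take $[A,B]={\rm tr}(AB)/18$. For $A,B\succeq0$, both ${\rm tr}(AB)$ and each $A_{rr}B_{rr}$ are nonnegative. Hence (3.1) holds with $\chi=4$.

The upper bound on $\Gamma_J$ follows from Theorem 3.3 with $\rho=1$. For the lower bound, take any sequence of designs, and apply Lemma 3 to a fixed grid on a line spanned by a nonzero $q(aa^\top)$. The value of $\psi$ for this grid does not depend on the design, and can be made arbitrarily close to one. ∎

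**Proof of Theorem 3.4.** Identify $\mathcal Q$ with $\mathbb R$ so that $q(1)=q_0>0$. Center the slopes, which does not change $v_\sigma$, and put $m_r=J^{-1}\sum_jb_j^r$. Scale them so that $q_0m_2=c_*\sqrt J$.

Let $\sigma$ list the $Z_j$ in decreasing order. This permutation is uniform and independent of the order statistics. By (S.1),

$$\langle Z,v_\sigma\rangle=q_0\sqrt J\sum_{l<J}V_l(\bar Z-\bar Z_{T_l}).$$

Here $V_l$ depends only on $\sigma$, while $\bar Z-\bar Z_{T_l}\ge0$ depends only on the order statistics.

For a uniform random set $T$ of size $n$, we have $EW_T=(n-1)m_2/(J-1)$. Thus $EV_l=m_2/(J-1)$. When $|T_l|/J\to u\in(0,1)$, the difference $\bar Z-\bar Z_{T_l}$ converges in probability to $\phi(\Phi^{-1}(u))/u$. Fatou's lemma gives

$$\liminf J^{-1}E\langle Z,v_\sigma\rangle\ge c_*\int_0^1\frac{\phi(\Phi^{-1}(u))}{u}\,du=c_*^2 .$$

Again by (S.1),

$$\|v_\sigma\|^2=q_0^2\sum_{l\ge2}(s_l-s_{l-1})W_{T_l}^2.$$

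With $n=|T_l|$, we have $s_l-s_{l-1}\le J/n^2$ and $W_{T_l}\le J^{-1}\sum_{j\in T_l}b_j^2$. Sampling without replacement gives $E(\sum_{j\in T_l}b_j^2)^2\le n^2m_2^2+nm_4$. By the kurtosis assumption,

$$E\|v_\sigma\|^2\le\frac{q_0^2}{J}\sum_{n=1}^{J-1}\Big(m_2^2+\frac{m_4}n\Big)=(1+o(1))\,c_*^2J.$$

Since $G\ge2\langle Z,v_\sigma\rangle-\|v_\sigma\|^2$, we obtain $\liminf EG/J\ge c_*^2$. ∎
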